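\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Mq}{\mathbf M_q}
\newcommand{\hW}{\widehat W^{(q)}}
\newcommand{\oW}{\overline W^{(n)}_q}
\newcommand{\uW}{\underline W^{(n)}_q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}\Large\bf A Logarithmic Barrier for the Point Allocation Limit Theorem in Higher Dimensions\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wolansky obtained the cost of an optimal network as a limit of transport problems through $n$ free points. We extend this limit to chains of dimension $d\ge2$, counting $(d-1)$-faces in place of points. The error, which is $O(1/n)$ for networks, becomes $(\log n)^{-1+o(1)}$ for every polyhedral boundary of positive cost lying in a $d$-plane. If points are counted instead, the limit formula is false for surfaces.
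\end{abstract}

\section{Introduction}
In the networks of Gilbert [G] and Xia [X], an edge $e$ carrying a mass $m$ costs $m^{1/q}|e|$, where $q>1$; see [BCM] for the general theory. Let $\hW(\lambda)$ be the least cost of a network joining two finitely supported measures $\lambda^\pm$ of equal mass, $\lambda=\lambda^+-\lambda^-$. Wolansky recovered this cost from the Wasserstein distance $W_q$.

\begin{theorem}[{[W]}]\label{wol}
If $\mu$ ranges over the positive measures with at most $n$ atoms, then
$$\lim_{n\to\infty}n^{1-1/q}\inf_\mu W_q(\mu+\lambda^+,\mu+\lambda^-)=\hW(\lambda).$$
\end{theorem}

The proof compares $\sum m^{1/q}|e|$ with $\sum m|e|^q$ by H\"older's inequality, and bounds the number of edges in terms of the number of vertices. Both sums make sense for surfaces and for chains of any dimension. We ask how much of the theorem survives there.

\begin{definition}
A \emph{$d$-simplex} $\sigma=[v_0,\dots,v_d]$ is a list of points of $\R^k$, alternating in its entries, and $|\sigma|$ is the $d$-volume of its convex hull. It is \emph{degenerate} if $|\sigma|=0$. A \emph{$d$-chain} is a finite formal sum $T=\sum m_\sigma\sigma$ of distinct simplices with nonzero real coefficients. Its \emph{walls} are the $(d-1)$-faces of these simplices. It is a \emph{filling} of $\lambda$ if $\partial T=\lambda$. For $1<q<\infty$ put
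$$\Mq(T):=\sum|m_\sigma|^{1/q}|\sigma|,\qquad F_q(T):=\sum|m_\sigma||\sigma|^q .$$
For a $(d-1)$-chain $\lambda$ which has a filling,
\begin{enumerate}
\item $\hW(\lambda)$ is the infimum of $\Mq$ over all fillings;
\item $\oW(\lambda)$ is the infimum of $F_q^{1/q}$ over fillings with at most $n$ walls;
\item $\uW(\lambda)$ is the infimum of $F_q^{1/q}$ over fillings with at most $n$ vertices.
\end{enumerate}
We call $\lambda$ \emph{flat} if it lies in a $d$-dimensional plane.
\end{definition}

For $d=1$ walls are vertices, and 2 and 3 are the problem of Theorem~\ref{wol}, up to a bounded shift of $n$. Subdividing an optimal graph, as in [W], shows that the error in that limit is $O(1/n)$. For $d\ge2$, $\hW$ is a polyhedral Plateau problem for the concave mass studied in [DH].

The closest earlier result known to us is Theorem~\ref{wol}. Related comparisons between branched transport and Wasserstein distances appear in [BBS], and atomic approximation in the branched distance in [PP]; these concern $d=1$. For surfaces, linear programs on a prescribed complex go back to [S], and a different link between the Plateau problem and transport is given in [BM]. We know of no earlier work on $\oW$ or $\uW$ for $d\ge2$.

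Our main result is a lower bound: Theorem~\ref{wol} extends to $\oW$ in every dimension, but for $d\ge2$ the convergence is logarithmically slow, even for the boundary of a single simplex.

\section{Main results}
Throughout, $2\le d\le k$, $1<q<\infty$, and $\lambda$ is the boundary of a $d$-chain. Put
$$R_n(\lambda):=n^{1-1/q}\,\oW(\lambda)-\hW(\lambda).$$

\begin{theorem}\label{th1}
$R_n(\lambda)\ge0$ and $\lim_{n\to\infty}R_n(\lambda)=0$.
\end{theorem}

\begin{theorem}\label{th2}
Let $\lambda$ be flat with $\hW(\lambda)>0$. There is $C$ such that, for each $\eta>0$ and all sufficiently large $n$,
$$\frac1{(\log n)^{1+\eta}}\le R_n(\lambda)\le C\,\frac{\log\log n}{\log n}.$$
\end{theorem}

\begin{remark}
Triangulated manifolds cannot prove Theorem~\ref{th1}. If each wall belongs to at most two simplices, there are at most $2n/(d+1)$ simplices, and H\"older's inequality shows that a factor $((d+1)/2)^{1-1/q}$ is lost. Our fillings have many simplices on a common wall. These simplices overlap, and the overlap is the source of the logarithm.
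\end{remark}

If points are counted, the scaling of Theorem~\ref{wol} is lost. For flat boundaries, so is the approach of minimizers to optimal fillings, which for networks is the second main result of [W].

\begin{theorem}\label{th3}
Let $d=2$ and $\hW(\lambda)>0$. There are $c,C>0$ such that for large $n$
$$c\,n^{-2(1-1/q)}\le\uW(\lambda)\le C\,n^{-\frac32(1-1/q)} .$$
If $\lambda$ is also flat, there is $\kappa>0$ such that, for large $n$, every filling $T$ with at most $n$ vertices and $F_q(T)^{1/q}\le2\,\uW(\lambda)$ satisfies $\Mq(T)\ge\hW(\lambda)+\kappa$.
\end{theorem}

The lower bound on $R_n$ and the gap $\kappa$ come from a statement in plane geometry. The \emph{overlap} of a finite family of sets is $\int(N-1)_+$, where $N$ is the sum of their indicator functions. For a family of triangles, let $a(v)$ be the largest area of a triangle with vertex $v$, and put $\V:=\sum_va(v)$.

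\begin{theorem}\label{th4}
For all $c_0,\eta>0$ there is $C$ with the following property. If finitely many triangles in $[0,1]^2$, each of area at least $b>0$, have total area at least $c_0$ and overlap at most $\delta$, then
$$\V\ge\frac{b^{C\delta}}{C\,(\log(1/b))^{1+\eta}} .$$
\end{theorem}

Thus $p$ such triangles of equal area have at least $p^{1-C\delta-o(1)}$ vertices. For $\delta=0$ Euler's count gives a multiple of $p$. The linear loss in the exponent is necessary (Remark~\ref{sharp}).

We do not determine the factor $(\log n)^{o(1)}$ in Theorem~\ref{th2}, the rate for boundaries which are not flat, or the exact exponent in Theorem~\ref{th3}.

\section{Auxiliary results}
We write $c,C$ for positive constants which may change from line to line. In Lemmas~\ref{prune}--\ref{books} they depend only on $d$. Note that $\Mq$ and $F_q$ are subadditive.

We first replace the forests of the one-dimensional theory by acyclic complexes, as in [K].

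\begin{lemma}\label{prune}
Any chain can be replaced by a chain $T$ which uses a subset of its simplices, has the same boundary and no larger $F_q$, and whose numbers $f_j$ of $j$-faces satisfy
\begin{equation}\label{rank}
f_d\le f_{d-1}-f_{d-2}/d .
\end{equation}
Moreover,
\begin{equation}\label{holder}
\hW(\partial T)\le\Mq(T)\le f_d^{1-1/q}F_q(T)^{1/q}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose the simplices of $T$ carry a nonzero cycle $S$. Then $F_q(T+sS)$ is affine and nonnegative on the interval of $s$ on which no coefficient changes sign. At some finite endpoint of this interval $F_q$ is no larger, and a simplex has disappeared. Repeating this, we make $\partial$ injective on the span of the $d$-simplices.

The boundary of a wall involves $d$ faces of dimension $d-2$, and each such face occurs. So $\partial$ has rank at least $f_{d-2}/d$ on the span of the walls. Now $\partial\partial=0$ gives (\ref{rank}), and (\ref{holder}) is H\"older's inequality.
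\end{proof}

For a $d$-chain $T$ in an oriented $d$-plane let $\chi_T:=\sum\pm m_\sigma1_\sigma$, with signs given by orientation. This function is defined almost everywhere. The next lemma is classical (see [D, Ch.~2]); we prove it in order to count simplices.

\begin{lemma}\label{degen}
If $\partial T=0$ then $\chi_T=0$. If $\chi_T=0$ and $T$ has $p$ simplices, then $\partial T=\partial D$ for a chain $D$ of at most $Cp$ degenerate simplices in the same plane.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=1$, $\chi_T=0$ if and only if $\partial T=0$. For a hyperplane $H$, let $S_H$ be the part of $\partial T$ formed by its nondegenerate simplices in $H$. The jump of $\chi_T$ across $H$ is $\pm\chi_{S_H}$. This is clear if $T$ is one nondegenerate simplex, and follows from the induction hypothesis if $T$ is one degenerate simplex. The first assertion follows.

If $\chi_T=0$, then $\chi_{S_H}=0$, so $\partial S_H=\partial D_H$ with $D_H$ a degenerate $(d-1)$-chain in $H$. Take the cone over each cycle $S_H-D_H$ from a point of $H$. Take also the cone over $\partial T-\sum_H(S_H-D_H)$, a cycle of degenerate simplices, from any point of the plane. The sum of these cones is $D$.
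\end{proof}

If $\lambda$ is flat, orthogonal projection to its plane increases neither $\Mq$, nor $F_q$, nor any $f_j$. All fillings in that plane have the same function $\chi$. By subadditivity of $m^{1/q}$ and Lemma~\ref{degen},
\begin{equation}\label{flat}
\hW(\lambda)=\int|\chi|^{1/q},
\end{equation}
and the infimum is attained by triangulating the level sets of $\chi$ and adding degenerate simplices.

\begin{definition}
A \emph{book of order $M$} with \emph{spine} $[o,o']$ is a chain
$$\pm\sum_{j\in\{1,\dots,M\}^{d-1}}[o,o',x_{1,j_1},\dots,x_{d-1,j_{d-1}}]$$
whose $M^{d-1}$ simplices, the \emph{pages}, have equal positive volume. Its volume is the sum of the volumes of the pages. A nondegenerate simplex is a book of order $1$.
\end{definition}

\begin{lemma}\label{cut}
Let $\alpha>0$. A book of order $M$ and volume $A$ has the same boundary as a chain with $F_q\le\alpha^{q-1}A$ and at most $(1+C/M)A/\alpha+CM^{d-1}$ walls.
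\end{lemma}
\begin{proof}
Write the book as a join $e*K$, where $e=[o,o']$. Divide the spine into $r=\lceil A/(\alpha M^{d-1})\rceil$ equal parts by points $z_0=o,\dots,z_r=o'$. Put $e'=\sum_i[z_i,z_{i+1}]$ and $D=\sum_i[o,z_i,z_{i+1}]$, so that $\partial D=e'-e$. With the convention that the boundary of a point is the empty simplex,
$$\partial(D*K)=(e'-e)*K-D*\partial K .$$
So $e'*K-D*\partial K$ has the boundary of the book. Its second term is degenerate, and the simplices of the first have volume at most $\alpha$. At most $(r+1)M^{d-1}$ walls join a point $z_i$ to a simplex of $K$. Every other wall has at most $d-2$ vertices from $K$, and there are at most $CrM^{d-2}$ of these.
\end{proof}

Next we exhaust a simplex by books, in the spirit of Bohr's construction in the theory of differentiation (see [Gu]).

\begin{lemma}\label{books}
For large $M$, a nondegenerate simplex $\Delta$ has the same boundary as the sum of
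\begin{description}
\item{(i)} books of order $M$, of total volume at most $(1+C/M)|\Delta|$,
\item{(ii)} simplices with signs $\pm1$, of total volume at most $C|\Delta|/M$,
\item{(iii)} a degenerate chain.
\end{description}
At most $M^{CM}$ simplices are used in all.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis and $0<\theta\le1$. Consider the book with $o=0$, $o'=\theta e_d$ and $x_{i,j}=e_i+je_d$. It lies in the box $[0,1]^{d-1}\times[0,M]$. Over a point $u$ of the standard simplex of $\R^{d-1}$, page $j$ is the interval
$$\Big[\,j\cdot u,\ j\cdot u+\theta\big(1-\textstyle\sum_i u_i\big)\Big].$$
The pages have volume $\theta/d!$ and the same orientation. Two pages meet over $u$ only if $|l\cdot u|\le\theta$ for an integer vector $l$ with $0<|l|_\infty<M$. Such $u$ have measure at most $C\theta M^{d-2}$: for $d\ge3$ we sum $2\theta/|l|_\infty$ over $l$, and for $d=2$ they lie in $[0,\theta]$. Relative to the volume of the box, the book therefore has volume $\theta M^{d-2}/d!$ and overlap at most $C(\theta M^{d-2})^2$.

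Map the box affinely onto a parallelepiped filling a fixed fraction of $\Delta$. For every $0<s\le c$ we obtain a book in $\Delta$, oriented like $\Delta$, of volume $s|\Delta|$ and overlap at most $Cs^2|\Delta|$. If $N$ counts its pages, then
$$\int|1_\Delta-N|=(1-s)|\Delta|+2\int(N-1)_+\le(1-s+C_0s^2)|\Delta| .$$
Triangulate the cells cut from $\Delta$ by the hyperplanes of the walls of the book. This represents $1_\Delta-N$ by at most $M^C$ signed simplices, repeated according to multiplicity, of total volume $\int|1_\Delta-N|$. We call them the \emph{remainder}. By Lemma~\ref{degen}, the book, the remainder and at most $M^C$ degenerate simplices together have boundary $\partial\Delta$.

Apply this step repeatedly to all simplices of the current remainder, with $s=4/p$ for $p=M,M-1,\dots,p_0+1$. Here $p_0=p_0(d)$ is so large that $s\le c$ and $C_0s\le1/2$. Since $1-2/p\le(1-1/p)^2$, the remainder has volume at most $(p/M)^2|\Delta|$ before step $p$. That step increases the combined volume of books and remainder by at most $16C_0|\Delta|/M^2$. There are fewer than $M$ steps, and the lemma follows.
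\end{proof}

We turn to the lower bounds. If $\sigma\subset\R^d$ is a convex body and $\pi$ an orthogonal projection, each fibre $\sigma_z=\sigma\cap\pi^{-1}(z)$ satisfies
\begin{equation}\label{fibre}
|\sigma_z|\,|\pi\sigma|\le2^d|\sigma| ,
\end{equation}
each volume being taken in its own dimension. Indeed, $\sigma$ contains a half-size copy of $\sigma_z$ over each point of $(z+\pi\sigma)/2$.

\begin{lemma}\label{select}
Let $\lambda$ lie in $\R^d$ with $\hW(\lambda)>0$. There are $c,C$, depending on $\lambda$ and $q$, with the following property. Suppose a filling $T$ in $\R^d$ has at most $p$ simplices, $F_q(T)\le\alpha^{q-1}$, and $\Mq(T)\le\hW(\lambda)+\delta$ with $\delta\le c$. Then some family of simplices of $T$ lies in the ball $\{|x|\le C\}$, covers volume at least $c$, has overlap at most $2\delta$, and satisfies $c/p\le|\sigma|\le C\alpha$.
\end{lemma}
\begin{proof}
Multiply $\lambda$ by a constant so that $\max|\chi|=1$. The function $g=\sum|m_\sigma|^{1/q}1_\sigma$ satisfies $g\ge|\chi|^{1/q}$, and $\int(g-|\chi|^{1/q})\le\delta$ by (\ref{flat}). Start with the simplices for which $|m_\sigma|^{1/q}\ge3/4$, and let $N$ count them. Where $|\chi|=1$ and $N=0$ we have $1\le\sum|m_\sigma|1_\sigma\le(3/4)^{q-1}g$. So the family covers $\{|\chi|=1\}$ up to volume $C\delta$. Where $N\ge2$ we have $g-|\chi|^{1/q}\ge\frac34N-1\ge\frac12(N-1)$, which bounds the overlap.

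Discard the simplices with more than half of their volume outside the support of $\chi$. Their total volume is at most $3\delta$. The other nondegenerate ones have bounded diameter, by (\ref{fibre}) for the projection onto the line of a longest edge. Finally, those with $|\sigma|<c'/p$ have total volume at most $c'$, and those with $|\sigma|>C'\alpha$ have total volume at most $(4/3)^q(C')^{1-q}$. Discard these too, with $c'$ small and $C'$ large.
\end{proof}

The remaining lemmas concern the triangles of Theorem~\ref{th4}. The underlying obstruction is that of Moore's theorem on triods [M]: a line cannot leave a fork through its vertex end without meeting a prong. Put $J=\lceil\log_2(16/b)\rceil$ and assume
\begin{equation}\label{delta}
1/J\le\delta\le\delta_0 ,
\end{equation}
where $\delta_0$ is small in terms of $c_0$ and $\eta$. In the rest of this section $c,C$ depend only on $c_0$.

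We use coordinates $(t,y)$ and call $t$ time. Cut each triangle by the vertical line through a vertex $v$ of median abscissa, and keep the larger part. It has a vertical side of length $w'$ ending at $v$, and horizontal extent $\ell'$. After reflections, and keeping at least a quarter of the total area, we may assume that $v$ is always the lower end of this side and that the part lies to its right.

Take powers of two $\ell\in(\ell'/4,\ell'/2]$ and $w\in(w'/4,w'/2]$. The part contains the parallelogram with corner $v$, sides along its two sides at $v$, vertical \emph{width} $w$ and horizontal extent $\ell$. The area $\ell w$ is at least $1/16$ of that of the triangle, so $\ell,w\in[2^{-J},1/2]$.

\begin{definition}
Let $t_i$ be the abscissa of the corner $v_i$ of the $i$th parallelogram, and let $\beta_i$ be the largest multiple of $\delta\ell_i$ not exceeding $t_i$. The \emph{tube} $i$ is the parallelogram prolonged to the left as far as time $\beta_i$. It is \emph{alive} during $[\beta_i,t_i+\ell_i]$. A \emph{star} is the set of all tubes with given $(v_i,\ell_i,w_i)$.
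\end{definition}

The tubes have overlap at most $\delta+\delta(1+\delta)\le3\delta$. Summing a geometric series in $w$ for each $v$ and $\ell$ gives
\begin{equation}\label{stars}
\sum_{\text{stars}}\ell w\le2J\V .
\end{equation}
Let $N$ count the tubes, and let $Z$ be the set of $(t,y)$ such that $\int_{y-r}^{y+r}N(t,\cdot)>3r$ for some $r>0$. The Hardy--Littlewood weak type inequality, applied to $(N-1)_+$ on vertical lines, gives $|Z|\le C\delta$. Hence $\int_ZN\le C\delta$.

For $\xi\in[1/4,3/4]$, the \emph{axis} $y=y_i(t)$ of tube $i$ is the line at height $\xi w_i$ above its lower side. The axes of a star meet at time $t_i$. Let $Z_i$ be the set of times at which $i$ is alive and $(t,y_i(t))\in Z$. By Fubini's theorem we can fix $\xi$ so that
\begin{equation}\label{bad}
\sum_iw_i|Z_i|\le C\delta .
\end{equation}
A point interior to the vertical sections of two tubes lies in $Z$. So, for $i\ne j$ both alive at time $t$,
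\begin{equation}\label{close}
|y_i(t)-y_j(t)|<w_j/4\quad\Longrightarrow\quad t\in Z_i .
\end{equation}
Given $\eps>0$, call $i$ \emph{good} at time $t$ if $\ell_i/20\le t-t_i\le\ell_i/10$, $t\notin Z_i$, and
$$|Z_i\cap[t-r,t+r]|\le\eps r\quad\text{for all }r>0 .$$
Let $S(t)$ be the total width of the good tubes. Let $\Sigma(t)$ be the same sum with only one good tube counted from each star.

\begin{lemma}\label{time}
There are $\eps\le C\delta$ and $t\in[0,1]$ such that $S(t)\ge c$ and $\Sigma(t)\le CJ\V$.
\end{lemma}
\begin{proof}
By the weak type inequality, the last condition for goodness fails on a set of times of measure at most $C|Z_i|/\eps$. Take $\eps$ to be a large multiple of $\delta$. Since $\sum\ell_iw_i\ge c_0/64$, (\ref{bad}) gives $\int_0^1S\ge c$. By (\ref{close}), the intervals of radius $w_i/8$ about the good points $y_i(t)$ have disjoint interiors. They lie in $[0,1]$, so $S\le4$. Hence $S\ge c$ on a set of measure at least $c$. Since $\int_0^1\Sigma\le2J\V$ by (\ref{stars}), some $t$ in this set will do.
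\end{proof}

We fix these $\eps$ and $t$, and write $y_i=y_i(t)$, $S=S(t)$, $\Sigma=\Sigma(t)$. We may assume $\eps<1/2$ and $\delta\le1/10$.

\begin{lemma}\label{cross}
Let $i$ be good and $\tau,\phi>0$. Consider a set of other tubes $j$ whose slopes differ from that of $i$ by at most $\phi$, and whose axes meet the axis of $i$ at times $\tau_j\in[t-\tau,t+\tau]$. If $i$ and these tubes are alive throughout $[t-\tau,t+2\tau]$, then $\sum w_j\le30\eps\phi\tau$.
\end{lemma}
\begin{proof}
Let $s\in[t-\tau,t+2\tau]$, and suppose that for some $r>0$
\begin{equation}\label{busy}
\sum_{|\tau_j-s|\le r}w_j>15\phi r .
\end{equation}
At time $s$ the axes in this sum are within $\phi r$ of $y_i(s)$. If one of them has $w_j>4\phi r$, then $s\in Z_i$ by (\ref{close}). Otherwise the sections of these tubes lie within $5\phi r$ of $y_i(s)$, and $s\in Z_i$ by the definition of $Z$.

In increasing order of $\tau_j$, lay down intervals of length $w_j/(15\phi)$. Each starts at $\tau_j$ or at the end of the previous one, whichever is later. Let $U$ be their union. An interior point $s$ of $U$ satisfies (\ref{busy}), with $s-r$ the left end of its component. Hence $|U\cap[t-\tau,t+2\tau]|\le2\eps\tau<\tau$. Every component of $U$ starts in $[t-\tau,t+\tau]$, so none can reach $t+2\tau$. Thus $\sum w_j=15\phi|U|\le30\eps\phi\tau$.
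\end{proof}

\begin{lemma}\label{fork}
Let $i,i'$ be good tubes of one star with $h=y_{i'}-y_i>0$. The good tubes $j$ with $\beta_j\le\beta_i$ and $y_i\le y_j\le y_{i'}$ have total width at most $240\eps h$. In particular $w_i\le240\eps h$.
\end{lemma}
\begin{proof}
Put $\tau_0=t-t_i$. For each of these tubes $\tau_0\le t-\beta_j\le\ell_j/5$, so it is alive throughout $[t-\tau_0,t+2\tau_0]$. Let $\phi$ be the largest absolute difference between the slope of $i$ and that of one of these tubes, say $j^*$. Any two of the slopes differ by at most $2\phi$. Put $\tau=\min(\tau_0,2h/\phi)$.

Suppose $\tau=\tau_0$. The axes of $i$ and $i'$ meet at time $t-\tau$. So every other axis under consideration meets one of them during $[t-\tau,t]$.

Suppose $\tau=2h/\phi$. Each slope differs by at least $\phi/2$ from that of $i$ or from that of $j^*$. The two axes in question are within $h$ at time $t$, so they meet during $[t-\tau,t+\tau]$.

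In either case, two applications of Lemma~\ref{cross} bound the total width by $120\eps\phi\tau\le240\eps h$.
\end{proof}

\section{Proof of Theorems~\ref{th1}--\ref{th4}}
\begin{proof}[Proof of Theorem~\ref{th4}]
Replacing $\delta$ by $\max(\delta,1/J)$ changes $b^{C\delta}$ by a bounded factor. If $\delta>\delta_0$, the claim follows from $\V\ge b$. So we may assume (\ref{delta}). By Lemma~\ref{time} it suffices to prove
\begin{equation}\label{goal}
\log(S/\Sigma)\le\eta\log J+C\delta J+C ,
\end{equation}
where $C$ may now depend on $\eta$ as well. By Lemma~\ref{fork}, a large star forces nearly empty intervals at many scales. We use this as in the proofs that mean porous sets are small (compare [KR]).

From now on only good tubes are considered, and we identify them with the distinct points $y_i\in[0,1]$. A \emph{generation} is the set of good tubes with given $(\beta_i,\ell_i,w_i)$. Each star lies in one generation. Since $\beta_i$ is a multiple of $\delta\ell_i$ in $[t-\ell_i/5,t]$, there are at most $J^2/\delta\le J^3$ generations.

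Fix an integer $B\ge8$ with $54\log3\le\eta\log(B/4)$ and put $Q=B^3$. Take $\delta_0$ so small that $240\eps Q\le1$. Choose $u\in\{1,2,3\}$ and $\omega\in[0,Q)$ uniformly and independently. The \emph{cells} are the intervals $\omega+\rho[l,l+1)$, where $l\in\mathbb Z$ and $\rho=B^uQ^{-p}$, $p=0,1,\dots$. Each cell has $Q$ children. At most two cells of the largest size meet $[0,1]$; we call them the roots.

A child $I'$ of a cell $I$ is a \emph{hole} for a generation if some star of that generation has points in $I$ on both sides of $I'$. It is a \emph{front} if it is not a hole but is adjacent to a run of at least $B-1$ consecutive holes among the children of $I$. By the last assertion of Lemma~\ref{fork}, the holes and fronts of a generation of width $w$ have length at least $w/(240\eps Q)\ge w$.

Let $H_i$ and $G_i$ be the numbers of holes and of fronts, for the generation of $i$, which contain $y_i$. Let $K_i$ be the number of cells containing $y_i$ in which the star of $i$ meets more than one child. Write $\langle\cdot\rangle$ for the average over $i$ with weights $w_i/S$.

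\medskip\noindent\emph{a) Holes.} Fix a cell $I'$. Among the generations for which it is a hole, take one with the largest $\beta$. Applied to a star of this generation, Lemma~\ref{fork} shows that the points in $I'$ of all these generations have total width at most $240\eps Q|I'|$. Holes lie in $[0,1]$ and have at most $J$ different lengths. Hence
\begin{equation}\label{a}
\langle H\rangle\le240\eps QJ/S\le C\delta J .
\end{equation}

\noindent\emph{b) Fronts.} Fix a generation, of width $w$. Give its holes the factor $1/2$, its fronts the factor $B/4$, and all other cells the factor $1$. Among the children of a cell, the number of fronts is at most $2/(B-1)$ times the number of holes, so the mean factor is at most $1$. Let $\Phi(y)$ be the product of the factors of the cells containing $y$. Its integral over the roots is then at most $2Q$.

The function $\Phi$ is constant on the cells of some length $\rho\ge w$. By (\ref{close}), each of these contains at most $5\rho/w$ points of the generation. So $\sum w\,\Phi(y_i)\le10Q$ over the generation, where $\Phi(y_i)=(B/4)^{G_i}2^{-H_i}$. We sum over generations and apply Jensen's inequality:
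\begin{equation}\label{b}
\langle G\rangle\log(B/4)\le\log(10QJ^3/S)+\langle H\rangle\log2 .
\end{equation}

\noindent\emph{c) Stars.} Fix a star. Place a unit mass on each root and pass it down through the cells which meet the star. If only one child meets the star, it receives everything. Otherwise the leftmost and rightmost such children receive a fraction $1/3$ each, and the other such children, which are holes, receive $1/(3Q)$ each. Small cells separate the points, so $\sum3^{-K_i}Q^{-H_i}\le2$ over the star. We multiply by the width, sum over stars and apply Jensen's inequality:
\begin{equation}\label{c}
\log\frac S{2\Sigma}\le\langle K\rangle\log3+\langle H\rangle\log Q .
\end{equation}

\noindent\emph{d) Averaging over the cells.} Let $D_i$ be the number of integers $j\ge0$ such that some point of the star of $i$ is at a distance in $(B^{-j-1},B^{-j}]$ from $y_i$. Fix such a $j$ and such a point. With probability at least $\frac13(1-1/B)\ge\frac16$, it lies together with $y_i$ in a cell of length $B^{1-j}$. At least $B-1$ children then lie between the two points, so the child containing $y_i$ is a hole or a front. Thus $D_i\le6\,\E(H_i+G_i)$.

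Now fix $u$ and a cell length $\rho$. Let $r$ be the largest distance not exceeding $\rho$ from $y_i$ to another point of its star; if there is none, this length contributes nothing to $K_i$. It contributes only if an endpoint of a child lies within $r$ of $y_i$, which has probability at most $2Qr/\rho$. The lengths for which $r\in(B^{-j-1},B^{-j}]$ all exceed $B^{-j-1}$. Together they contribute at most $\sum_{p\ge0}\min(1,2BQ^{1-p})\le3$ in expectation. Hence
\begin{equation}\label{d}
\E K_i\le3D_i\le18\,\E(H_i+G_i).
\end{equation}

Taking expectations in (\ref{c}) and using (\ref{d}), (\ref{b}) and (\ref{a}), we get
$$\log(S/\Sigma)\le\frac{54\log3}{\log(B/4)}\log J+C\delta J+C ,$$
which implies (\ref{goal}).
\end{proof}

\begin{remark}\label{sharp}
The power of $b$ cannot be removed. In a triangle $\Delta$, perform the step of Lemma~\ref{books} $\lceil1/s\rceil$ times with a fixed small $s$. The books and the remainder lie in $\Delta$, cover it, and have total area at most $(1+Cs)|\Delta|$. The remainder has area at most $e^{-1/2}|\Delta|$. So the books have total area at least $c$, overlap at most $Cs$, and at most $M^{C/s}$ pages. Put $b=M^{-C'/s}$ with $C'$ large. Drop the books whose pages have area less than $b$, and divide the other spines so that all triangles have area in $[b,2b]$. There are at most $C/(Mb)$ vertices, so $\V\le C/M=Cb^{s/C'}$.
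\end{remark}

\begin{proof}[Proof of Theorem~\ref{th1}]
Lemma~\ref{prune} gives $R_n\ge0$. Fix a filling $T$ and put $A=\Mq(T)$. We may assume $A>0$, since otherwise $F_q(T)=0$. Apply Lemma~\ref{books} to each nondegenerate simplex $\sigma$ of $T$. Then apply Lemma~\ref{cut}, with $\alpha|m_\sigma|^{-1/q}$ in place of $\alpha$, to the resulting books and simplices. We obtain a filling with
$$F_q\le(1+C/M)\,\alpha^{q-1}A$$
and at most $(1+C/M)A/\alpha+C_TM^{CM}$ walls, where $C=C(d)$. Choose $M=\lfloor c\log n/\log\log n\rfloor$ with $c=c(d)$ so small that the last term is at most $\sqrt n$ for large $n$. Choose $\alpha=(1+C/M)A/(n-\sqrt n)$. Then, for large $n$,
\begin{equation}\label{upper}
n^{1-1/q}\,\oW(\lambda)\le\Big(1+C\frac{\log\log n}{\log n}\Big)\Mq(T).
\end{equation}
Since $T$ is arbitrary, $R_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The upper bound is (\ref{upper}) for a filling which attains (\ref{flat}).

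For the lower bound put $\delta=R_n+1/n$, which tends to $0$. By projection and Lemma~\ref{prune} there is a filling $T$ in $\R^d$ with at most $n$ walls which satisfies (\ref{rank}) and $n^{1-1/q}F_q(T)^{1/q}\le\hW(\lambda)+\delta$. By (\ref{holder}),
$$\hW(\lambda)\le\Mq(T)\le(f_d/n)^{1-1/q}\big(\hW(\lambda)+\delta\big).$$
So $f_d\ge(1-C\delta)n$, and (\ref{rank}) gives $f_{d-2}\le C\delta n$. Take the family given by Lemma~\ref{select} with $p=n$ and $\alpha=C/n$.

We slice it by the planes $\pi^{-1}(z)$, where $\pi:\R^d\to\R^{d-2}$ is a coordinate projection. (For $d=2$, $\R^0$ is a point of measure $1$.) For almost every $z$, each nonempty slice $\sigma_z$ is a polygon with at most $d+1$ sides. Each of its vertices is the only point of the plane on some $(d-2)$-face $\zeta$ of $\sigma$ with $|\pi\zeta|>0$. For such a face, (\ref{fibre}) gives
\begin{equation}\label{slice}
|\sigma_z|\le\frac C{n|\pi\zeta|}.
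\end{equation}
Let $\Gamma(z)$ be the sum of $1/(n|\pi\zeta|)$ over the $(d-2)$-faces of $T$ with $z\in\pi\zeta$ and $|\pi\zeta|>0$. Then $\int\Gamma\le f_{d-2}/n\le C\delta$.

The family covers volume at least $c$ in a bounded ball. So the polygons cover area at least $c$ for a set of $z$ of measure at least $c$. By Markov's inequality, for one such $z$ both $\Gamma(z)$ and the overlap of the polygons are at most $C\delta$. There are at most $n$ polygons, so we may drop those of area less than $c'/n$, with $c'$ small. Triangulate each of the others by diagonals and keep its largest triangle.

For these triangles $\V\le C\Gamma(z)\le C\delta$, by (\ref{slice}). After a fixed rescaling, Theorem~\ref{th4} applies with $b=c/n$ and with $\eta/2$ in place of $\eta$. It gives
$$\delta\ge c\,n^{-C\delta}(\log n)^{-1-\eta/2}.$$
Either $\delta\ge1/\log n$ or $n^{-C\delta}\ge e^{-C}$. In both cases $R_n=\delta-1/n\ge(\log n)^{-1-\eta}$ for large $n$.
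\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
A $2$-chain with $n$ vertices has at most $n^2$ walls, so Lemma~\ref{prune} gives the lower bound.

For the upper bound we treat each nondegenerate triangle of a fixed filling separately. After an affine map it is $[o,x_M,x_0]$, where $o=(0,0)$ and $x_i=(i/M,1)$. For $0<\ell<1$ and $0\le i<M$ put
$$o'=\Big(\frac{1-\ell}{\ell M},0\Big),\qquad u_i=(1-\ell)x_{i+1}=(1-\ell)x_i+\ell o' .$$
Expanding boundaries shows that $[o,x_{i+1},x_i]$ has the same boundary as
$$[o,o',x_i]-[o,o',u_i]+[u_i,x_{i+1},x_i]-[o,u_i,x_{i+1}]+[o',u_i,x_i].$$
The last two triangles are degenerate. The first two have area at most $1/(\ell M)$, and the third has area at most $\ell/M$. Sum over $i$, and add degenerate triangles on the points $x_i$ to restore the side $[x_M,x_0]$. Then divide the spine $[o,o']$ into $M$ equal parts, as in the proof of Lemma~\ref{cut}. We obtain a chain with the boundary of $[o,x_M,x_0]$, with at most $3M+2$ vertices, and with
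$$F_q\le2\ell^{-q}M^{-2(q-1)}+\ell^qM^{-(q-1)}.$$
For $\ell^q=M^{-(q-1)/2}$ the right side is $3M^{-3(q-1)/2}$. Taking $M=\lfloor cn\rfloor$ proves the upper bound.

Finally let $\lambda$ be flat and $T$ as in the statement, and suppose that $\Mq(T)<\hW(\lambda)+\kappa$ with $\kappa$ small. Project $T$ to the plane of $\lambda$, and apply Lemma~\ref{select} with $p=n^3$, $\alpha=Cn^{-3/2}$ and $\delta=\kappa$. The selected triangles have at most $n$ vertices, so $\V\le Cn^{-1/2}$. On the other hand, Theorem~\ref{th4} with $b=cn^{-3}$ and $\eta=1$ gives $\V\ge c\,n^{-C_1\kappa}(\log n)^{-2}$, where $C_1$ does not depend on $\kappa$. If $C_1\kappa<1/2$, these bounds are incompatible for large $n$.
\end{proof}

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[BBS]} L. Brasco, G. Buttazzo and F. Santambrogio, {\it A Benamou--Brenier approach to branched transport}, arXiv:1004.3358
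\item{[BCM]} M. Bernot, V. Caselles and J.-M. Morel, {\it Optimal Transportation Networks}, Lecture Notes in Math. {\bf 1955}, Springer, 2009
\item{[BM]} H. Brezis and P. Mironescu, {\it The Plateau problem from the perspective of optimal transport}, C. R. Math. Acad. Sci. Paris {\bf 357}, 2019
\item{[D]} J. L. Dupont, {\it Scissors Congruences, Group Homology and Characteristic Classes}, World Scientific, 2001
\item{[DH]} T. De Pauw and R. Hardt, {\it Size minimization and approximating problems}, Calc. Var. Partial Differential Equations {\bf 17}, 2003
\item{[G]} E. N. Gilbert, {\it Minimum cost communication networks}, Bell System Tech. J. {\bf 46}, 1967
\item{[Gu]} M. de Guzm\'an, {\it Differentiation of Integrals in $\R^n$}, Lecture Notes in Math. {\bf 481}, Springer, 1975
\item{[K]} G. Kalai, {\it Enumeration of $\mathbb Q$-acyclic simplicial complexes}, Israel J. Math. {\bf 45}, 1983
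\item{[KR]} P. Koskela and S. Rohde, {\it Hausdorff dimension and mean porosity}, Math. Ann. {\bf 309}, 1997
\item{[M]} R. L. Moore, {\it Concerning triods in the plane and the junction points of plane continua}, Proc. Nat. Acad. Sci. USA {\bf 14}, 1928
\item{[PP]} P. Pegon and M. Petrache, {\it Optimal quantization with branched optimal transport distances}, arXiv:2309.08677
\item{[S]} J. M. Sullivan, {\it A Crystalline Approximation Theorem for Hypersurfaces}, Ph.D. thesis, Princeton University, 1990
\item{[W]} G. Wolansky, {\it Limit theorems for optimal mass transportation and applications to networks}, arXiv preprint, August 2009
\item{[X]} Q. Xia, {\it Optimal paths related to transport problems}, Commun. Contemp. Math. {\bf 5}, 251--279, 2003
\end{description}
\end{document}
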